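# Smooth Transversal Boundaries at All Costs Force Smooth Reward Ratios in Multicategory Treatment Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard classifiers estimate an individualized treatment rule through its decision boundaries, and their appeal is that the boundaries may be simple when the rewards are not. We examine this premise for boundaries that stay simple as treatment costs vary. With two treatments, the reward ratio can still be arbitrarily rough. We prove that the situation changes with three or more. Suppose the ratios are continuous, and the pairwise boundaries at all costs are uniformly Hölder smooth of order $\beta>1$ and cross at angles bounded away from zero. Then the log ratios are smooth of the same order, in the Zygmund sense if $\beta$ is an integer. The conclusion is stable under perturbation of the boundaries.

We apply this result to trials with known propensities, bounded nonnegative rewards, mean rewards bounded away from zero, a margin condition, and a covariate density bounded above and below in a fixed dimension $p$. The minimax regret is of order $n^{-2\beta/(2\beta+p)}$ and a soft classifier attains it, whereas no method improves on $n^{-2\beta/(3\beta+p-1)}$ for two treatments. For linear boundaries, the corresponding rates are $n^{-1}$ and $n^{-2/3}$. With four or more treatments, linear transversal boundaries at all costs force the ratios into one of two explicit parametric families.

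**Keywords:** Angle-based Classifier; Hard and Soft Classification; Minimax Regret; Outcome Weighted Learning; Precision Medicine; Web Geometry

## 1. Introduction

An individualized treatment rule (ITR) recommends a treatment from the covariates of a patient. The best recommendation depends on the clinical benefit of each treatment and also on its cost. Costs differ between health systems and change over time. It is therefore natural to ask that an assumption on the form of the optimal ITR, such as linearity, remain true when they change.

There are two main approaches to estimating an ITR. Qian and Murphy (2011) modeled the expected rewards and maximized the fitted model. Zhao et al. (2012) introduced outcome weighted learning (OWL), which searches for the rule directly; see also Kitagawa and Tetenov (2018). The distinction parallels that between soft classifiers, which estimate class probabilities, and hard classifiers, which estimate only the boundary (Liu, Zhang and Wu, 2011).

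Zhang et al. (2020) brought both types into multicategory outcome weighted margin-based learning (MOML). They showed that soft losses recover ratios of expected rewards, which can be weighed against costs. They also argued that soft losses suit smooth ratios and that hard losses suit ratios resembling step functions. In classification, Wang, Shen and Liu (2008) and Wu, Zhang and Liu (2010) recovered probabilities without a probability model by fitting hard classifiers over a range of class weights.

The theory of the two approaches rests on different assumptions. With margin exponent one, a boundary of smoothness $\beta$ in $p$ dimensions leads to the rate $n^{-2\beta/(3\beta+p-1)}$ (Mammen and Tsybakov, 1999; Tsybakov, 2004). A regression function of smoothness $\beta$ leads to $n^{-2\beta/(2\beta+p)}$ (Audibert and Tsybakov, 2007), which is faster for $\beta>1$. Audibert and Tsybakov pointed out that, in general, neither assumption implies the other. For linear rules, the contrast is between cube-root asymptotics (Kim and Pollard, 1990), with regret $n^{-2/3}$, and the regret $n^{-1}$ available under a correct reward model (Hu, Kallus and Mao, 2022). In these results, the faster rate requires an assumption on the rewards.

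In this paper, we obtain the faster rates while placing the smoothness assumption on the boundaries alone. With three treatments, the three pairwise log ratios sum to zero. An irregularity of one ratio is invisible in its own boundaries, but it must bend the boundaries of another pair at some cost. We show that this mechanism transfers the full order of smoothness from the boundaries to the ratios.

The closest mathematical work concerns webs, which are systems of transversal foliations (Blaschke and Bol, 1938). Graf and Sauer (1924) described the planar webs of straight lines that carry an additive relation. Our classification of linear rules belongs to this tradition. Dufour and Jean (1985) and Járai (2005) proved automatic regularity for equivalences of webs and for functional equations, taking the foliations or the inner functions to be smooth. We assume only that individual boundaries are smooth, and nothing about their smoothness as functions of the cost. Journé (1988) also allowed such foliations, but started from a function known to be smooth along two of them. Here each ratio is controlled along only one. To our knowledge, the regularity theorem below and its minimax consequences are new.

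Our contributions concern $k\ge3$ treatments with continuous ratios and transversal boundaries.

1. We prove that smooth boundaries at all costs force log ratios of the same smoothness. Boundaries within $\varepsilon$ of smooth ones add only $O(\varepsilon)$ to the local approximation error.
2. Under standard sampling and margin conditions, we determine the minimax regret and show that one soft MOML fit attains this rate at every cost. The rate is unattainable with two treatments, or without transversality.
3. For linear boundaries, we prove under the same conditions that the minimax regret is of order $n^{-1}$. For $k\ge4$ we find all possible reward ratios.

Section 2 states the results, first for binary and then for multicategory treatments. Section 3 gives examples and Section 4 a discussion. All proofs are in the supplemental material that follows.

## 2. Methodology

### 2.1 Individualized Treatment Rules under Varying Costs

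We observe independent copies $(x_i,a_i,r_i)$, $i=1,\dots,n$, of $(X,A,R)$. The treatment is $A\in\{1,\dots,k\}$, with known propensities $\pi_a(x)$. The expected reward $R(x,a)>0$ is defined on $\mathcal U=(-1,2)^p$, where $p\ge2$. The trial recruits from $\mathcal X=[0,1]^p$; the larger domain avoids edge effects. Write
$$\tau_{ab}(x)=\log\{R(x,a)/R(x,b)\}.$$

For a cost vector $\mathbf c\in[1,\infty)^k$, the optimal ITR maximizes $R(x,a)/c_a$. The regret of a rule $D$ is
$$\mathrm{Reg}_{\mathbf c}(D)=E\Big\{\max_a\frac{R(X,a)}{c_a}-\frac{R(X,D(X))}{c_{D(X)}}\Big\}.$$
Treatment $a$ is preferred to $b$ where $\tau_{ab}>\log(c_a/c_b)$. As the costs vary, the boundaries between $a$ and $b$ therefore run through the level sets of $\tau_{ab}$.

Let $B(x,r)$ be the closed ball and $B_r=B(0,r)$. Fix $\beta>1$, $L>2$ and $\varepsilon\ge0$. The Hölder norm $\|f\|_\beta$ bounds the derivatives of order less than $\beta$, together with the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest of them.

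**Assumption 1 (smooth boundaries).** Each $\tau_{ab}$ is continuous on $\mathcal U$. For every $a\ne b$ and $x\in\mathcal U$, there is a function $f=f_{ab,x}=-f_{ba,x}$ on $B(x,1/L)$ with $\|f\|_\beta\le L$, $f(x)=0$ and unit gradient $\nu_{ab}(x)=\nabla f(x)$, such that for $y\in\mathcal U\cap B(x,1/L)$,
$$f(y)>\varepsilon\ \Rightarrow\ \tau_{ab}(y)>\tau_{ab}(x),\qquad f(y)<-\varepsilon\ \Rightarrow\ \tau_{ab}(y)<\tau_{ab}(x).$$

When $\varepsilon=0$, this says that at the cost which makes patient $x$ indifferent, the optimal choice near $x$ is the sign of a smooth function. When $\varepsilon>0$, the boundary need only lie within a distance of order $\varepsilon$ of a smooth one. We call the boundaries *linear* if $\varepsilon=0$ and every $f_{ab,x}$ is affine.

**Assumption 2 (transversality).** For all distinct $a,b,d$ and all $x\in\mathcal U$,
$$|\langle\nu_{ab}(x),\nu_{ad}(x)\rangle|\le1-1/L.$$

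This assumption is vacuous for $k=2$. The next one is used only in the statistical results.

**Assumption 3 (sampling and margin).** The density of $X$ on $\mathcal X$ lies in $[1/L,L]$. Also $\pi_a\ge1/L$, $0\le R\le1$, and $1/L\le R(x,a)\le1$ on $\mathcal U$. Finally, $P(|\tau_{ab}(X)-t|\le s)\le Ls$ for all $a\ne b$, $t\in\mathbb R$ and $s>0$.

A factor common to all the $R(x,a)$ may be arbitrarily rough. Let $\mathcal P_k(\beta,\varepsilon)$ be the class of models satisfying Assumptions 1–3, and let $\mathcal P_k^{\rm lin}$ be the class of those with linear boundaries. The minimax regret at equal costs is
$$\mathcal R_n(\mathcal P)=\inf_{\hat D}\sup_{P\in\mathcal P}E\,\mathrm{Reg}_{\mathbf 1}(\hat D).$$
Constants $C$, and those implicit in $\asymp$, depend only on $p,k,\beta,L$. In lower bounds, $L$ is assumed to exceed a constant depending on $p,k,\beta$.

### 2.2 Hard and Soft Learning for Binary Treatments

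When $k=2$, composing $\tau_{12}$ with any continuous strictly increasing function preserves Assumption 1. Hence even linear boundaries do not make the ratio differentiable. The following variant of the classical lower bounds shows that the slow rates persist when the boundary is simple at every cost.

**Theorem 1.** *For two treatments,*
$$\mathcal R_n\{\mathcal P_2(\beta,0)\}\ge C^{-1}n^{-2\beta/(3\beta+p-1)},\qquad \mathcal R_n(\mathcal P_2^{\rm lin})\ge C^{-1}n^{-2/3}.$$
*The same bounds hold for every $k\ge3$ if Assumption 2 is removed from the definition of the classes.*

### 2.3 Hard and Soft Learning for Multicategory Treatments

We now state the main result. Put $m=\lfloor\beta\rfloor$.

**Theorem 2.** *Let $k\ge3$. There are $r_0\in(0,1/L)$ and $\varepsilon_0>0$, depending only on $p,\beta,L$, with the following property. Suppose Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0$. Let $a\ne b$, let $B(x,1/L)\subset\mathcal U$, and put $M=\sup_{B(x,r_0)}|\tau_{ab}-\tau_{ab}(x)|$. Then*
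$$\inf_{\deg P\le m}\ \sup_{B(x,r)}|\tau_{ab}-P|\le CM(r^\beta+\varepsilon),\qquad 0<r\le r_0,\tag{2.1}$$
*where the infimum is over polynomials.*

*If $\varepsilon=0$, then $\tau_{ab}$ is locally of class $C^\beta$ on $\mathcal U$ when $\beta$ is not an integer, and of class $C^{\beta'}$ for all $\beta'<\beta$ in every case. Moreover, $M/C\le|\nabla\tau_{ab}(x)|\le CM$.*

For integer $\beta$ and $\varepsilon=0$, (2.1) is the Zygmund condition of order $\beta$. Conversely, $C^\beta$ log ratios with nonvanishing gradients have $C^\beta$ level sets. For noninteger $\beta$ and transversal boundaries, the hard assumption and the soft assumption are thus locally equivalent. The gradient bound also excludes steep steps, since the slope at a point is comparable to the variation over a ball of fixed radius.

**Remark 1.** The proof uses one triple of treatments and the identity $\tau_{ab}+\tau_{bd}+\tau_{da}=0$. It applies equally to the differences $R(x,a)-R(x,b)$, which correspond to additive costs and allow negative rewards. It also applies to log density ratios in classification, where varying the class proportions plays the role of varying the costs.

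Next we turn to estimation. Let $W_1,\dots,W_k\in\mathbb R^{k-1}$ be the vertices of the centered regular simplex of Zhang and Liu (2014). We use MOML with the exponential loss over a class $\mathcal F$:
$$\hat{\mathbf f}\in\mathop{\rm argmin}_{\mathbf f\in\mathcal F}\frac1n\sum_{i=1}^n\frac{r_i}{\pi_{a_i}(x_i)}\exp\{-\langle W_{a_i},\mathbf f(x_i)\rangle\}.\tag{2.2}$$
The recommendation at cost $\mathbf c$ is
$$\hat D_{\mathbf c}(x)=\mathop{\rm argmax}_a\{\langle W_a,\hat{\mathbf f}(x)\rangle-\log c_a\}.$$

Partition $\mathcal X$ into cubes of side $h=1/\lceil n^{1/(2\beta+p)}\rceil$. Let $\mathcal F_n$ consist of the functions that are polynomials of degree at most $m$ on each cube and satisfy $|\mathbf f|\le K$. Here $K$ is a sufficiently large constant depending on $p,k,\beta,L$.

**Theorem 3.** *For $k\ge3$ and $0\le\varepsilon\le\varepsilon_0$,*
$$\mathcal R_n\{\mathcal P_k(\beta,\varepsilon)\}\asymp n^{-2\beta/(2\beta+p)}+\varepsilon^2 .$$
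*With $\mathcal F=\mathcal F_n$, the expected regret $E\,\mathrm{Reg}_{\mathbf c}(\hat D_{\mathbf c})$ is at most of this order, uniformly over the class and over $\mathbf c\in[1,\infty)^k$.*

Thus a soft classifier is minimax optimal on a class whose smoothness is specified entirely through decision boundaries.

### 2.4 Linear Learning

Linear boundaries satisfy Assumption 1 for every $\beta$, so Theorem 2 makes the ratios infinitely differentiable. For four or more treatments, they can be written down.

**Theorem 4.** *Let $k\ge4$. Suppose the boundaries are linear and Assumption 2 holds. Then one of the following holds on $\mathcal U$ for all $a,b$:*
$$\frac{R(x,a)}{R(x,b)}=\Big\{\frac{l_a(x)}{l_b(x)}\Big\}^{\gamma}\qquad\text{or}\qquad\frac{R(x,a)}{R(x,b)}=\exp\Big\{\frac{l_a(x)-l_b(x)}{l_0(x)}\Big\}.\tag{2.3}$$
*All the $l$'s are affine. In the first case $\gamma\ne0$ and $l_1,\dots,l_k>0$, and in the second $l_0>0$. Conversely, under either form the optimal ITR at every cost is the argmax of $k$ affine functions.*

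Both forms are related to the identity
$$\frac{R(x,a)}{R(x,b)}=\frac{\ell'(\langle W_b,\mathbf f^*\rangle)}{\ell'(\langle W_a,\mathbf f^*\rangle)}$$
of Zhang et al. (2020, Theorem 5), in which $\mathbf f^*$ is the population minimizer for the loss $\ell$. For affine $\mathbf f^*$, a power loss gives the first form. The exponential loss gives the second, with $l_0=1$.

For $k=3$ there are further solutions, as Example 2 shows. Nevertheless, the model is still finite dimensional.

**Theorem 5.** *For every $k\ge3$, $\mathcal R_n(\mathcal P_k^{\rm lin})\asymp n^{-1}$. For a suitable finite class $\mathcal F$ in (2.2), the estimates $\hat\tau_{ab}=\langle W_a-W_b,\hat{\mathbf f}\rangle$ satisfy*
$$E\sup_{\mathcal X}|\hat\tau_{ab}-\tau_{ab}|^2\le C/n,\qquad E\,\mathrm{Reg}_{\mathbf c}(\hat D_{\mathbf c})\le C/n,$$
*uniformly over $\mathcal P_k^{\rm lin}$ and $\mathbf c\in[1,\infty)^k$.*

## 3. Examples

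**Example 1.** Let $G$ be continuous and strictly increasing, with $G(1/2)=0$. Suppose the three log rewards are $G(x_1)$, $G(x_2)$ and $0$. At equal costs, the optimal ITR is the argmax of $(x_1,x_2,1/2)$, however rough $G$ is. One cost vector is therefore not enough for Theorem 2.

The boundaries involving treatment 3 are linear at every cost. The remaining ones are $G(x_1)-G(x_2)=t$. If $G$ is piecewise linear with a single kink at $1/2$, they have corners for all small $t\ne0$. This is the effect that Theorem 2 quantifies.

**Example 2.** Let $s=(x_1^2+x_2+2)^{1/2}$, and take $\tau_{12}=x_1+s$, $\tau_{23}=x_1-s$ and $\tau_{13}=2x_1$. The level sets of the first two lie in the hyperplanes $x_2+2tx_1=t^2-2$. All boundaries are linear and transversal.

Under (2.3), the hyperplanes belonging to one pair of treatments form a pencil. Here they are tangent to a parabolic cylinder. Thus Theorem 4 fails for $k=3$. This is one of the webs of Graf and Sauer (1924).

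## 4. Discussion

For binary treatments, a model for the boundaries is much weaker than a model for the reward ratio. For three or more treatments with continuous ratios and transversal boundaries, the difference disappears once the smoothness or linearity of the boundaries is required at all costs. A smooth boundary model then implies a smooth ratio model, and a linear one implies a parametric ratio model.

The results do not remove the case for hard classifiers at a single fixed cost, or when the boundaries are parallel, as in single-index models. Our constants depend on $p$, $k$ and the smallest crossing angle, and we have not tracked this dependence. The estimator in Theorem 3 uses the value of $\beta$. We make no computational claim for the estimator in Theorem 5. It would be useful to find the rates when the crossing angle is small or vanishes on a thin set.

## Supplemental Material

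### S1. Two Lemmas

Call three nonzero vectors *$\sigma$-transversal* if the cosine between any two is at most $1-\sigma$ in absolute value.

**Lemma 1.** *For $\sigma,\eta\in(0,1)$ there is $\kappa>0$ with the following property. Let $u_1,u_2,u_3$ be continuous on $B_4$, with sum zero and $u_j(0)=0$. Let $\nu_1,\nu_2,\nu_3$ be $\sigma$-transversal unit vectors such that*
$$u_j(y)>u_j(x)\quad\text{whenever }x,y\in B_4\text{ and }\langle\nu_j,y-x\rangle\ge\kappa .$$
*Put $M'=\max_j\sup_{B_1}|u_j|$. Then there are $\sigma$-transversal vectors $g_j$ with sum zero and $\sigma\le|g_j|\le1$ such that $|u_j(x)/M'-\langle g_j,x\rangle|\le\eta$ on $B_1$.*

*Proof.* For $\kappa\le1$ we have $M'>0$. Suppose the lemma fails along a sequence $\kappa\to0$. Normalize so that $M'=1$, and pass to a subsequence on which the unit vectors converge.

We first bound the functions on $B_3$. Let $N(t)=\max_j\sup_{B_t}|u_j|$, and take $1\le t\le3$ and $\kappa\le\sigma/4$. On $B_t$, the function $u_1$ lies between its values at the two points $z=\pm(t+\kappa)\nu_1$. At these points $|u_1|\le|u_2|+|u_3|$. For $j=2,3$, the value $u_j(z)$ lies between the values $u_j(\pm t'\nu_j)$, where
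$$t'=(1-\sigma)(t+\kappa)+\kappa\le(1-\sigma/2)t .$$
By symmetry, $N(t)\le2N\{(1-\sigma/2)t\}$. Hence $N(3)$ is bounded along the sequence.

Define the nondecreasing functions $G_j(s)=\sup\{u_j(x):x\in B_3,\ \langle\nu_j,x\rangle\le s\}$ on $[-3,3]$. On $B_2$,
$$G_j(\langle\nu_j,x\rangle-\kappa)\le u_j(x)\le G_j(\langle\nu_j,x\rangle).$$
By Helly's selection theorem, the $G_j$ converge pointwise along a subsequence. Use the same letters for the limits. A monotone function has countably many discontinuities, so $\sum_jG_j(\langle\nu_j,x\rangle)=0$ almost everywhere on $B_2$.

Choose $\xi_1\perp\nu_1$ and $\xi_2\perp\nu_2$, neither orthogonal to $\nu_3$. Applying $\partial_{\xi_1}\partial_{\xi_2}$ in the sense of distributions gives $G_3''=0$ on $(-2,2)$. Being monotone, $G_3$ is affine there. The same holds for $G_1$ and $G_2$.

Monotone functions with a continuous pointwise limit converge locally uniformly. Thus $u_j(x)\to s_j\langle\nu_j,x\rangle$ uniformly on $B_1$, where $s_j\ge0$, $\max_js_j=1$ and $\sum_js_j\nu_j=0$. If $s_1=1$, projection onto $\nu_3^\perp$ gives $s_2\ge\{1-(1-\sigma)^2\}^{1/2}\ge\sigma$, and likewise $s_3\ge\sigma$. The other cases are symmetric. The vectors $g_j=s_j\nu_j$ satisfy the conclusion far along the sequence, a contradiction. ∎

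The next proof eliminates functions by finite differences, a device familiar from characterization problems (Kagan, Linnik and Rao, 1973).

**Lemma 2.** *Let $g_1,g_2,g_3$ be $\sigma$-transversal. Let $v_1,v_2,v_3$ be Borel functions on $B_1$ with sum zero and $|v_j|\le1$. Suppose that for every hyperplane $H\perp g_j$, the function $v_j$ is uniformly within $\delta$ of a polynomial of degree at most $m$ on $H\cap B_1$. Then there are polynomials $T_j$ of degree at most $m$, with sum zero and coefficients bounded by $C$, such that*
$$|v_j(z)-T_j(z)|\le C(|z|^{m+1}+\delta)\quad\text{on }B_{1/2}.$$
*Here $C$ depends only on $p,m,\sigma$.*

*Proof.* Let $S_h$ denote translation by $h$, and let $\Delta_h=S_h-I$. If $h\perp g_j$, then $|\Delta_h^{m+1}v_j|\le2^{m+1}\delta$ whenever the points involved lie in $B_1$.

By transversality, any $h$ can be written as $h=h_1+h_3=h_2+h_3'$. Here $h_j\perp g_j$, $h_3'\perp g_3$, and all four vectors have length at most $C|h|$. With $N=4m+2$,
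$$\Delta_h^N=(\Delta_{h_3}+S_{h_3}\Delta_{h_1})^{2m+1}(\Delta_{h_3'}+S_{h_3'}\Delta_{h_2})^{2m+1}.$$
Every term of the expansion contains one of the factors $\Delta_{h_3}^{m+1}$, $\Delta_{h_3'}^{m+1}$ and $\Delta_{h_1}^{m+1}\Delta_{h_2}^{m+1}$. Each of these maps $v_3=-v_1-v_2$ to a function of size $O(\delta)$. By symmetry, there is a constant $h_0>0$ such that $|\Delta_h^Nv_j(z)|\le C\delta$ for all $j$, $|z|\le1/2$ and $|h|\le h_0$.

Take a smooth probability density $\phi$ supported in $B_{h_0}$, and set
$$\tilde v_j(z)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\int v_j(z+ih)\phi(h)\,dh .$$
Then $|v_j-\tilde v_j|\le C\delta$ on $B_{1/2}$. The $\tilde v_j$ sum to zero, and their derivatives up to order $m+1$ are bounded by $C$. Let $T_j$ be their Taylor polynomials of degree $m$ at the origin. ∎

### S2. Proof of Theorem 2

We improve a polynomial approximation from one scale to the next, in the manner of Campanato (1964) and Caffarelli (1989). At each scale, the unknown ratios themselves supply coordinates in which all three families of boundaries are exactly flat.

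Move $x$ to the origin and choose a third treatment $d$. Let $u_1,u_2,u_3$ be $\tau_{ab},\tau_{bd},\tau_{da}$ minus their values at the origin. Write $f_{j,x}$ and $\nu_j(x)$ for the corresponding objects in Assumption 1. Put $\sigma=1/L$ and $\alpha=\min(1,\beta-1)$.

We shall choose small constants $\theta\le1/16$, $\eta$ and $r_0$, in that order. Set $\lambda=r_0^\alpha$ and $\varepsilon_0=r_0^{1+\alpha}$. Until Step 5, constants $C$ do not depend on these choices.

**Step 1: the initial scale.** We have
$$|f_{j,x}(y)-\langle\nu_j(x),y-x\rangle|\le C|y-x|^{1+\alpha}.$$
Let $|x|\le4r_0$ and $\rho=r_0^{1/2}$. Write $\nu_j(0)-\nu_j(x)=te$ with $|e|=1$, and suppose $t>0$. Then $\langle\nu_j(0),e\rangle=t/2=-\langle\nu_j(x),e\rangle$.

If $\rho t/2>C(\rho^{1+\alpha}+r_0)+\varepsilon$, then Assumption 1 at the origin gives $u_j(\rho e)>u_j(-\rho e)$. Assumption 1 at $x$ gives the reverse inequality. Hence $|\nu_j(0)-\nu_j(x)|\le Cr_0^{\alpha/2}$. It follows that, for $x,y\in B_{4r_0}$,
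$$\langle\nu_j(0),y-x\rangle\ge Cr_0^{1+\alpha/2}\ \Rightarrow\ u_j(y)>u_j(x).$$

For small $r_0$, Lemma 1 therefore applies to $u_j(r_0\,\cdot)$. It also gives $(\sigma-\eta)M'\le M\le M'$. From now on, replace $u_j$ by $u_j(r_0\,\cdot)/M'$ and each $f$ by $f(r_0\,\cdot)/r_0$. The tolerance becomes $\varepsilon'=\varepsilon/r_0$.

We construct polynomials $P_j^i$ of degree at most $m$, with $\sum_jP_j^i=0$, such that
$$|u_j-P_j^i|\le\eta\theta^{i\beta}\quad\text{on }B_{\theta^i}.\tag{S.1}$$
The coefficients of degree $l$ of $P_j^{i+1}-P_j^i$ will be at most $C\eta\theta^{i(\beta-l)}$ in absolute value. Lemma 1 provides linear $P_j^0$. Suppose stage $i$ has been reached, and write $r=\theta^i$ and $P_j=P_j^i$. We construct stage $i+1$ provided that
$$\varepsilon'\le\lambda r^\beta.\tag{S.2}$$

**Step 2: flattening the boundaries.** Summing the coefficient bounds shows that $g_j=\nabla P_j(0)$ is within $C\eta$ of its initial value. For small $\eta$, the $g_j$ are therefore $\sigma/2$-transversal, with lengths in $[\sigma/2,2]$.

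The coefficients of $P_j$ of degree $2\le l<\beta$ are at most $C\eta$. If $\beta$ is an integer, those of degree $\beta$ are at most $C\eta i$. Since $(1+i)r\le1$, we have $|\nabla P_j|\le C$ on $B_{2r}$, and
$$e_j(y):=u_j(y)-P_j(0)-\langle g_j,y\rangle\quad\text{satisfies}\quad|e_j|\le C\eta r\ \text{ on }B_r.$$

Let $\Psi(y)-y$ be the vector in the span of $g_1,g_2$ whose inner products with $g_1,g_2$ are $e_1(y),e_2(y)$. The $g_j$ and the $e_j$ both sum to zero. Thus, for all three indices,
$$u_j(y)=P_j(0)+\langle g_j,\Psi(y)\rangle,\qquad|\Psi(y)-y|\le C\eta r\qquad(y\in B_r).\tag{S.3}$$

For $z\in B_{r/2}$, the continuous map $y\mapsto z+y-\Psi(y)$ sends $B_r$ into itself. By Brouwer's theorem, $z$ has a preimage under $\Psi$. Let $\Phi(z)$ be the lexicographically smallest preimage, which is a Borel function of $z$. Put $w_j=u_j-P_j$ and $v_j=w_j\circ\Phi$. The $v_j$ sum to zero and satisfy $|v_j|\le\eta r^\beta$.

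**Step 3: the error along one boundary.** Let $H\perp g_j$ be a hyperplane meeting $B_{r/4}$. The set $Z=H\cap B_{r/2}$ is a ball in $H$ of radius at least $r/4$. Denote its center by $z_0$. We claim that some polynomial $Q$ on $H$, of degree at most $m$, satisfies
$$|w_j(y)-Q(\Psi(y))|\le C(\lambda+\eta^2)r^\beta\quad\text{for every }y\in B_r\text{ with }\Psi(y)\in Z.\tag{S.4}$$

Let $y_0=\Phi(z_0)$, and let $f$ be the rescaled function of Assumption 1 for $u_j$ at $y_0$. By (S.3), each $y$ in (S.4) has $u_j(y)=u_j(y_0)$. Hence $|f(y)|\le\varepsilon'$.

The gradient of $f$ varies by at most $C\lambda$ on $B_{2r}$. Taking $y=\Phi(z)$ therefore gives
$$|\langle\nabla f(y_0),z-z_0\rangle|\le C(\eta+\lambda)r\qquad(z\in Z).$$
So $\nabla f(y_0)$ is within $C(\eta+\lambda)$ of a unit normal $e$ to $H$, and $\partial_ef\ge1/2$ on $B_{2r}$.

By the implicit function theorem, the zero set of $f$ over $H\cap B_r$ is a graph $\zeta+s(\zeta)e$ with $|s|\le C(\eta+\lambda)r$. Before rescaling, this graph has Hölder norm at most $C$. Rescaling multiplies a derivative of order $l$ by $r_0^{l-1}$, and the top Hölder constant by $r_0^{\beta-1}$.

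Let $G$ be the Taylor polynomial of $s$ at $z_0$, of degree $\lceil\beta\rceil-1$. Then $|s-G|\le C\lambda r^\beta$. The coefficients of $G$ are bounded by $C$, and those of degree at least two by $C\lambda$.

For $y$ as in (S.4), let $\zeta$ be its orthogonal projection onto $H$. Then $|y-\zeta-s(\zeta)e|\le2\varepsilon'$. By (S.2),
$$w_j(y)=u_j(y_0)-P_j\{\zeta+G(\zeta)e\}+O(\lambda r^\beta).$$
Expand the polynomial on the right in powers of $\zeta-z_0$. Every term of degree above $m$ contains a coefficient of $G$ of degree at least two. These terms total at most $C\lambda r^{m+1}$ for noninteger $\beta$, and at most $C\lambda(1+i)r^{\beta+1}$ for integer $\beta$. Both bounds are $O(\lambda r^\beta)$. The remaining terms form a polynomial $Q$ of degree at most $m$ with
$$|w_j(y)-Q(\zeta)|\le C\lambda r^\beta .$$

We have $|\zeta-\Psi(y)|\le C\eta r$. Equivalence of norms on polynomials then gives
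$$|Q(\zeta)-Q(\Psi(y))|\le C\eta\sup_Z|Q| .$$
Every point of $Z$ has a preimage, so
$$\sup_Z|Q|\le(\eta+C\lambda)r^\beta+C\eta\sup_Z|Q|.$$
For small $\eta$, this yields $\sup_Z|Q|\le C(\eta+\lambda)r^\beta$, and (S.4) follows.

**Step 4: improvement.** By (S.4), Lemma 2 applies to $v_j(r\,\cdot/4)/(\eta r^\beta)$ with $\delta=C(\eta+\lambda/\eta)$. It gives polynomials $T_j$ with sum zero, whose coefficients of degree $l$ are at most $C\eta r^{\beta-l}$, such that
$$|v_j(z)-T_j(z)|\le C\eta r^\beta\{(|z|/r)^{m+1}+\delta\}\quad\text{on }B_{r/8}.$$

Let $y\in B_{\theta r}$ and $z=\Psi(y)$. Then $|z|\le(\theta+C\eta)r\le r/8$. Both $y$ and $\Phi(z)$ are preimages of $z$, so (S.4) gives $|w_j(y)-v_j(z)|\le C(\lambda+\eta^2)r^\beta$. Also $|T_j(z)-T_j(y)|\le C\eta^2r^\beta$. Altogether, for a constant $C_*$,
$$|w_j(y)-T_j(y)|\le C_*\eta r^\beta(\theta^{m+1}+\eta+\lambda/\eta).$$

Since $m+1>\beta$, we can choose $\theta$ with $C_*\theta^{m+1}\le\theta^\beta/3$. Next choose $\eta$ with $C_*\eta\le\theta^\beta/3$, and then $r_0$ with $C_*\lambda/\eta\le\theta^\beta/3$. Both are also taken small enough for the earlier steps. Then $P_j^{i+1}=P_j+T_j$ satisfies (S.1).

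**Step 5: conclusion.** Return to the original coordinates and let $0<r\le r_0$. Take the largest constructed stage $i$ with $r_0\theta^i\ge r$. Either $r>r_0\theta^{i+1}$, or (S.2) fails at stage $i$. In both cases $\theta^{i\beta}\le C(r^\beta+\varepsilon)$, so (S.1) gives (2.1).

If $\varepsilon=0$, the construction never stops. By (S.1) and the coefficient bounds, the rescaled $u_j$ is differentiable at the origin with gradient $\lim_i\nabla P_j^i(0)$. This vector has length in $[\sigma/2,2]$, which proves the gradient bounds.

For noninteger $\beta$ we use Campanato's (1964) characterization of Hölder spaces. If a continuous function is approximated within $Kr^\beta$ by polynomials of degree $\lfloor\beta\rfloor$ on all balls of radius $r\le r_0$ centered in an open set, then it is locally $C^\beta$ there. Its interior norm is at most a constant times the sum of $K$ and its supremum norm. Increasing $L$ lets us apply this near any point of $\mathcal U$. For integer $\beta$, apply the result with any noninteger $\beta'\in(1,\beta)$. ∎

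### S3. Proof of Theorem 4

By Theorem 2, the functions $\varphi_a=\tau_{ak}$ are infinitely differentiable, and $\nabla\tau_{ab}$ is a positive multiple of $\nu_{ab}$. At a fixed point, regard the gradient $g_a$ of $\varphi_a$ as a linear form and its Hessian $H_a$ as a quadratic form. We have $g_k=0$ and $H_k=0$. By Assumption 2, no three of $g_1,\dots,g_k$ are collinear as points.

**Second derivatives.** The level sets of $\tau_{ab}$ are flat, so $H_a-H_b$ vanishes on the kernel of $g_a-g_b$. Thus $H_a-H_b=(g_a-g_b)v_{ab}$ for a unique linear form $v_{ab}=v_{ba}$. Summing around a triple gives
$$(g_a-g_b)(v_{ab}-v_{ad})+(g_b-g_d)(v_{bd}-v_{ad})=0 .$$
By unique factorization, there is a scalar $\mu_{abd}$, symmetric in its indices, with
$$v_{ab}-v_{ad}=\mu_{abd}(g_b-g_d).$$

For four distinct treatments it follows that
$$\mu_{abd}(g_b-g_d)+\mu_{ade}(g_d-g_e)+\mu_{aeb}(g_e-g_b)=0 .$$
Since $g_b,g_d,g_e$ are not collinear, the three scalars agree. All triples therefore share one value $\mu$, and $v_{ak}-\mu g_a$ does not depend on $a<k$. Call this form $2w$. Each $\varphi=\varphi_a$ then satisfies
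$$\partial_{ij}\varphi=\mu\,\partial_i\varphi\,\partial_j\varphi+w_i\,\partial_j\varphi+w_j\,\partial_i\varphi.\tag{S.5}$$
The functions $\mu$ and $w$ are smooth, since they are obtained by solving injective linear systems with smooth coefficients.

**Third derivatives.** Put $S_{il}=\partial_lw_i-w_iw_l$. Differentiate (S.5) in the $l$th coordinate, and substitute (S.5) for the second derivatives. The result is a fully symmetric tensor plus
$$\partial_l\mu\,\partial_i\varphi\,\partial_j\varphi+S_{il}\,\partial_j\varphi+S_{jl}\,\partial_i\varphi .$$
This expression must be symmetric as well. Hence, for $g=g_a$ and all vectors $y,z$,
$$d\mu(z)g(y)^2+2S(y,z)g(y)=d\mu(y)g(y)g(z)+S(y,y)g(z)+S(z,y)g(y).\tag{S.6}$$

Taking $g(y)=0$ shows that $S(y,y)$ vanishes on the kernel of $g_a$ for each $a<k$. Since $k\ge4$, this quadratic form vanishes on three distinct hyperplanes and is zero. Thus $S$ is antisymmetric, and (S.6) reduces to
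$$3S(y,z)=d\mu(y)g_a(z)-d\mu(z)g_a(y),\qquad a=1,2,3.$$
Subtracting these equations shows that $d\mu$ is a multiple of both $g_1-g_2$ and $g_1-g_3$. Hence $d\mu=0$ and $S=0$.

**Integration.** Now $\mu$ is constant and $\partial_lw_i=w_iw_l$ is symmetric. Since $\mathcal U$ is convex, $w=-\nabla\log l_0$ for a positive function $l_0$. The Hessian of $l_0$ is $-l_0S=0$, so $l_0$ is affine.

Let $\psi_a=\exp(-\mu\varphi_a)$ if $\mu\ne0$, and $\psi_a=\varphi_a$ otherwise. By (S.5),
$$\partial_{ij}\psi_a=w_i\partial_j\psi_a+w_j\partial_i\psi_a .$$
Consequently $l_a=l_0\psi_a$ has zero Hessian. This gives the first form in (2.3), with $\gamma=-1/\mu$, when $\mu\ne0$. It gives the second when $\mu=0$.

For the converse, the optimal ITR maximizes $\mathrm{sign}(\gamma)c_a^{-1/\gamma}l_a$ in the first case and $l_a-l_0\log c_a$ in the second. ∎

### S4. Upper Bounds in Theorems 3 and 5

Define $\mathbf f^*$ by $\langle W_a,\mathbf f^*\rangle=k^{-1}\sum_b\tau_{ab}$, so that $\langle W_a-W_b,\mathbf f^*\rangle=\tau_{ab}$. The conditional risk in (2.2) is $\sum_aR(x,a)\exp(-\langle W_a,\mathbf f\rangle)$. It is uniformly strongly convex on bounded sets. Its gradient vanishes at $\mathbf f^*(x)$ because $\sum_aW_a=0$.

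**Lemma 3.** *Under Assumption 3, suppose $E|\hat{\mathbf f}(x)-\mathbf f^*(x)|^4\le\delta^4$ for all $x\in\mathcal X$. Then $E\,\mathrm{Reg}_{\mathbf c}(\hat D_{\mathbf c})\le C\delta^2$ for every $\mathbf c\in[1,\infty)^k$.*

*Proof.* Let $\Delta_{ab}=|\tau_{ab}-\log(c_a/c_b)|$. If $a$ is optimal at $x$ and $b$ is recommended, the loss is at most $\Delta_{ab}(x)$. In that event $|\hat\tau_{ab}(x)-\tau_{ab}(x)|\ge\Delta_{ab}(x)$. By Markov's inequality, the expected regret is at most
$$C\sum_{a\ne b}E\big[\Delta_{ab}(X)\min\{1,\delta^4/\Delta_{ab}(X)^4\}\big].$$
By the margin condition, the event $\Delta_{ab}\le\delta$ contributes $O(\delta^2)$. The event $2^j\delta<\Delta_{ab}\le2^{j+1}\delta$ contributes $O(4^{-j}\delta^2)$. Summing over $j\ge0$ proves the lemma. ∎

**Theorem 3.** We may assume that $n$ is large. Fix a cube $Q$ of the partition, and parametrize polynomials by their coefficients $\Theta$ after rescaling $Q$ to the unit cube. By Theorem 2, some $\Theta_0$ approximates $\mathbf f^*$ within $C(h^\beta+\varepsilon)$ on $Q$. It is feasible when $K$ is large.

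Let $F(\Theta)$ be $h^{-p}$ times the part of (2.2) coming from $Q$. On the convex feasible set, its Hessian dominates a constant times
$$\frac1{nh^p}\sum_{x_i\in Q}\frac{r_i}{\pi_{a_i}(x_i)}(W_{a_i}\otimes\phi_i)(W_{a_i}\otimes\phi_i)^T,$$
where $\phi_i$ is the vector of rescaled monomials at $x_i$. By Assumption 3, the mean of this matrix is at least $I/C$.

Apply Bernstein's inequality to each entry. Except with probability $C\exp(-nh^p/C)$, the function $F$ is strongly convex with a constant modulus. On that event, $|\hat\Theta-\Theta_0|\le C|\nabla F(\Theta_0)|$.

Stationarity of $\mathbf f^*$ gives $|E\nabla F(\Theta_0)|\le C(h^\beta+\varepsilon)$. The fourth moment formula for independent sums gives
$$E|\nabla F(\Theta_0)-E\nabla F(\Theta_0)|^4\le C(nh^p)^{-2}.$$
Since $\hat{\mathbf f}$ is bounded, Lemma 3 applies with $\delta=C\{h^\beta+\varepsilon+(nh^p)^{-1/2}\}$. This proves the upper bound. ∎

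**Theorem 5.** By Theorem 2 with $\beta=11/2$ and the Campanato bound, the log ratios are uniformly bounded in $C^5(\mathcal X)$. Their gradients are also uniformly bounded below. Indeed, for $x\in\mathcal X$ the margin condition gives $LM\ge P\{X\in B(x,r_0)\}\ge1/C$.

Fix a triple $u=(\tau_{ab},\tau_{bd},\tau_{da})$. Let $g_j$ be the gradient of $u_j$, and $\Pi_j$ the projection onto $g_j^\perp$. Flatness of the level sets gives $D^2u_j(\Pi_j\cdot,\Pi_j\cdot)=0$. Differentiating three times expresses
$$D^5u_j(\Pi_j\cdot,\Pi_j\cdot,\cdot,\cdot,\cdot),\qquad j=1,2,3,$$
as smooth functions of the derivatives of order at most four.

We claim that these equations, together with $\sum_jD^5u_j=0$, determine $D^5u$. A solution of the homogeneous system is a triple of quintic forms $q_j$ with sum zero and $\partial_\xi^2q_j=0$ for all $\xi\perp g_j$. Thus $q_j=g_j^4t_j$ for linear forms $t_j$.

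Choose $\xi_1\perp g_1$ and $\xi_2\perp g_2$ with $g_3(\xi_1)=g_3(\xi_2)=1$. Applying $\partial_{\xi_1}^2\partial_{\xi_2}^2$ to the sum yields
$$t_3+2\{t_3(\xi_1)+t_3(\xi_2)\}g_3=0 .$$
So $t_3=sg_3$ for a scalar $s$, and then $5s=0$. By symmetry all $q_j$ vanish, which proves the claim.

A smooth left inverse of this linear system gives $D^5u=\Lambda(Du,\dots,D^4u)$, with $\Lambda$ smooth wherever the gradients are pairwise nonparallel. The arguments stay in a fixed compact subset of that open set, on which $\Lambda$ is Lipschitz.

Let $Ju$ be the vector of derivatives of order $0,\dots,4$ at the center of $\mathcal X$. For two models in the class, Gronwall's inequality along segments gives
$$\|u-u'\|_{C^5(\mathcal X)}\le C|Ju-Ju'|.$$
Combine this with the interpolation inequality $\|v\|_{C^4}\le s\|v\|_{C^5}+C_s\|v\|_{L^2}$ for small $s$. We obtain
$$\|u-u'\|_\infty\asymp\|u-u'\|_{L^2}\asymp|Ju-Ju'|.$$

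Let $\mathcal F^*$ be the set of all $\mathbf f^*$ arising from $\mathcal P_k^{\rm lin}$. On this set, the uniform and $L^2$ distances are equivalent. Every ball of radius $s$ in it is covered by $(Cs/t)^C$ balls of radius $t\le s$.

Take $\mathcal F\subset\mathcal F^*$ to be a finite $1/n$-net in the uniform norm. The empirical risk of $\hat{\mathbf f}$ exceeds that of $\mathbf f^*$ by at most $C/n$. The population excess risk of any $\mathbf f\in\mathcal F^*$ is at least $\|\mathbf f-\mathbf f^*\|_\infty^2/C$.

By Hoeffding's inequality, the centered empirical risk has sub-Gaussian increments with scale $Cn^{-1/2}\|\mathbf f-\mathbf f'\|_\infty$. By Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.6), its oscillation over a ball of radius $2s$ has fifth moment at most $C(sn^{-1/2})^5$. Hence, for $s\ge Cn^{-1/2}$,
$$P(s<\|\hat{\mathbf f}-\mathbf f^*\|_\infty\le2s)\le C(s\sqrt n)^{-5}.$$
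Summing over dyadic $s$ gives $E\|\hat{\mathbf f}-\mathbf f^*\|_\infty^4\le Cn^{-2}$. Both upper bounds follow, the second by Lemma 3. ∎

### S5. Lower Bounds in Theorems 1, 3 and 5

Let $X$ and $A$ be independent and uniform, and let $R$ be Bernoulli given $(X,A)$. Write $z=x-(1/2,\dots,1/2)$ and $x'=(x_1,\dots,x_{p-1})$.

Partition $[0,1]^{p-1}$ into cubes of side $h$. On cube $j$, take a rescaled smooth bump $0\le\psi_j\le1$ that is supported inside the cube and equals one on the concentric cube of half the side. For signs $\omega_j$, put $\psi_\omega=\sum_j\omega_j\psi_j$. Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$.

Set $\log R(x,a)=l_a(x)-K_0$, where
$$l_1=z_p+\delta\psi_\omega(x')\chi(z_p/w),\qquad l_2=0,\qquad l_a=a(a-1)z_1+az_p-K_1\quad(a\ge3).$$
Here $w\le1/2$ and $\delta\le\kappa w$ for a small constant $\kappa$. Choose $K_1$ so that treatments $a\ge3$ are worse than both 1 and 2 throughout $\mathcal U$. Choose $K_0$ so that all mean rewards are at most $1/2$.

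Every $|\partial_p\tau_{ab}|$ is at least $1/2$, so Assumption 3 holds. When $\delta=0$, the gradients of the $l_a$ lie on a parabola, and no three are collinear.

Changing one sign gives a Kullback–Leibler divergence of at most $Cnh^{p-1}w\delta^2$ between the sample laws. On the set $\{\psi_j=1,\ |z_p|\le\delta/2\}$, the sign $\omega_j$ determines the best treatment, and any other choice loses at least $\delta/C$.

A rule yields an estimate of $\omega_j$, according to whether it recommends treatment 1 on at least half of this set. A wrong estimate costs at least $h^{p-1}\delta^2/C$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded divergence between neighboring sign vectors forces a constant expected fraction of wrong signs. Therefore
$$nh^{p-1}w\delta^2\le C\quad\Longrightarrow\quad\inf_{\hat D}\max_\omega E\,\mathrm{Reg}_{\mathbf 1}(\hat D)\ge\delta^2/C'.\tag{S.7}$$
It remains to choose parameters for which the models lie in the required classes.

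*Theorem 3.* Take $w=h\asymp n^{-1/(2\beta+p)}$ and $\delta=\kappa h^\beta$. The perturbation has Hölder norm at most $C\kappa$. Assumptions 1 and 2 hold with zero tolerance and $f_{ab,x}=\{\tau_{ab}-\tau_{ab}(x)\}/|\nabla\tau_{ab}(x)|$. Then (S.7) gives the term $n^{-2\beta/(2\beta+p)}$.

For $\varepsilon>0$, take instead $w=\varepsilon$, $\delta=\kappa\varepsilon$, and $h$ small enough for (S.7). The normalized affine contrasts of the unperturbed model satisfy Assumptions 1 and 2 with tolerance $\varepsilon$. This gives the term $\varepsilon^2$.

*Theorem 5.* Use a single sign, with $l_1=z_p\pm\delta$ and $\delta=\kappa n^{-1/2}$. The boundaries are linear and transversal, and the divergence is bounded. The same argument gives $1/(Cn)$.

*Theorem 1.* Let $k=2$, $h\asymp n^{-1/(3\beta+p-1)}$, $w=h^\beta$ and $\delta=\kappa w$. Define $G(s,v)$ by $G+\kappa v\chi(G)=s$. Its derivatives in $v$ are bounded uniformly over $s\in\mathbb R$ and $|v|\le1$. The level set $\{l_1=t\}$ is the graph
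$$z_p=wG\{t/w,\psi_\omega(x')\}.$$
Its derivatives of order $l$, for $1\le l\le\lceil\beta\rceil$, are $O(h^{\beta-l})$. These graphs are therefore uniformly Hölder of order $\beta$. Since $l_1$ increases in $z_p$, Assumption 1 holds with $\varepsilon=0$, and (S.7) gives the first bound.

For the second bound, use a single sign with $\psi_\omega\equiv\pm1$, $w\asymp n^{-1/3}$ and $\delta=\kappa w$. All level sets are then hyperplanes.

For $k\ge3$ without Assumption 2, replace $l_a$ by $a\,l_1-K_1$ for $a\ge3$. Every contrast is a nonzero multiple of $l_1$ plus a constant. Assumptions 1 and 3 continue to hold, and the divergence changes by a constant factor. ∎
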